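\documentclass[5p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\be}{\bm{\beta}}
\newcommand{\bh}{\widehat{\bm{\beta}}_n}
\newcommand{\bt}{\widetilde{\bm{\beta}}_n}
\newcommand{\lt}{\widetilde{\bm{\lambda}}{}_n}
\newcommand{\gh}{\widehat{\bm{g}}{}_n}
\newcommand{\Ut}{\widetilde{\bm{U}}{}_n}
\newcommand{\dn}{\bm{d}_n}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Ab}{\overline{\bm{A}}_b}
\newcommand{\Gb}{\overline{\bm{G}}_b}
\newcommand{\toD}{\stackrel{\mathsf{D}}{\to}}
\newcommand{\toP}{\stackrel{\mathsf{P}}{\to}}

\newtheorem{proposition}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short proof of the chi-square limit of bilinear form test statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  This note gives a short proof that the seven bilinear form statistics of
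  Crudu and Osorio are asymptotically chi-square under a nonlinear null
  hypothesis. The proof evaluates one exact identity at two points that satisfy
  the restriction, the true parameter and the constrained estimator. It involves
  no remainder terms and needs no rate of convergence for either estimator.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The aim of this note is to simplify the asymptotic theory of the bilinear form
($BF$) tests for extremum estimation. These tests are due to \citet{Crudu:2020},
who extended the gradient statistic of \citet{Terrell:2002} to general objective
functions and nonlinear restrictions \citep[for the likelihood case see
also][]{Lemonte:2016}. Their main result is that seven versions of the statistic
have a chi-square limit. The later study of invariance by \citet{Garate:2026}
refers back to that paper for the proof, and we know of no other proof of the
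full statement. Like the textbook treatments of the classical tests
\citep{Newey:1994,Hayashi:2000}, the original argument approximates each of the
two estimators around the true parameter and then compares the approximations.

We instead join the unconstrained estimator by a segment to a point that
satisfies the restriction. The score vanishes at one end of the segment and the
restriction function vanishes at the other. Integrating along it therefore
expresses the estimated restriction as a matrix times the score at the chosen
point. If that point is the true parameter, we obtain the normal limit of the
estimated restriction. If it is the constrained estimator, we find that every
vector in the $BF$ statistics is a convergent matrix times the estimated
restriction. Slutsky's theorem then gives all seven limits together.

The tools are classical. The first use of the identity is the usual mean value
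argument for asymptotic normality \citep[Section~3]{Newey:1994}, merged with the
delta method. The second is a nonlinear version of the formula for the multiplier
in restricted least squares. Its asymptotic counterpart goes back to
\citet{Aitchison:1958} and \citet{Silvey:1959}, and is also the key relation in
\citet{Crudu:2020}. Our contribution is to derive both from one identity and to
keep that identity exact.

Section~\ref{sec:tests} states the assumptions and the results,
Section~\ref{sec:comparison} lists the steps of the earlier proof that are no
longer needed, and Section~\ref{sec:conclusion} concludes. The proofs are in the
appendices. Apart from calculus, they use only Slutsky's theorem and the
continuous mapping theorem.

\section{The bilinear form statistics and their limit}\label{sec:tests}

Let $Q_n(\be)$ be a random objective function on a compact set
$\mathcal{B}\subset\mathbb{R}^p$, with gradient (score) $\bm{U}_n(\be)$ and
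Hessian $\bm{A}_n(\be)$. The hypothesis of interest is
\[
  H_0:\bm{g}(\be_0)=\bm{0},
\]
where $\bm{g}:\mathbb{R}^p\to\mathbb{R}^q$ has a continuous Jacobian
$\bm{G}(\be)$ of rank $q$. The estimator $\bh$ maximizes $Q_n$ over
$\mathcal{B}$. The estimator $\bt$ does so subject to $\bm{g}(\be)=\bm{0}$, and
$\lt$ is its multiplier in the Lagrangian
$Q_n(\be)-\bm{g}^\top(\be)\bm{\lambda}$. We assume the following.
\begin{itemize}
  \item[A1.] $\be_0$ is interior to $\mathcal{B}$, $\bh\toP\be_0$ and
    $\bt\toP\be_0$.
  \item[A2.] On an open ball $\mathcal{N}\subset\mathcal{B}$ centered at $\be_0$,
    $Q_n$ is twice continuously differentiable and $\bm{A}_n(\cdot)$ converges
    uniformly, in probability, to a nonrandom continuous function. The value
    $\bm{A}$ of this function at $\be_0$ is nonsingular.
  \item[A3.] $\sqrt{n}\,\bm{U}_n(\be_0)\toD\mathsf{N}_p(\bm{0},\bm{B})$.
\end{itemize}
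Put $\bm{G}=\bm{G}(\be_0)$, $\bm{G}^+=\bm{G}^\top\{\bm{G}\bm{G}^\top\}^{-1}$ and
\[
  \bm{S}=\bm{G}\{-\bm{A}\}^{-1}\bm{G}^\top,\qquad
  \Om=\bm{G}\bm{A}^{-1}\bm{B}\bm{A}^{-1}\bm{G}^\top .
\]
We take $\Om$ to be nonsingular, as the definition of the statistics requires.
With the abbreviations
\[
  \gh=\bm{g}(\bh),\qquad \Ut=\bm{U}_n(\bt),\qquad \dn=\bh-\bt,
\]
the statistics of \citet{Crudu:2020} are
\begin{align*}
  BF_1&=n\,\lt^\top\bm{S}\Om^{-1}\gh,
    & BF_4&=n\,\lt^\top\gh,\\
  BF_2&=n\,\Ut^\top\bm{G}^+\bm{S}\Om^{-1}\gh,
    & BF_5&=n\,\Ut^\top\bm{G}^+\gh,\\
  BF_3&=n\,\Ut^\top\bm{G}^+\bm{S}\Om^{-1}\bm{G}\dn,
    & BF_6&=n\,\Ut^\top\bm{G}^+\bm{G}\dn,\\
    && BF_7&=n\,\Ut^\top\dn .
\end{align*}

\begin{rmk}
  \citet{Crudu:2020} specify their hypotheses by reference to Properties 24.10
  and 24.16 of \citet{Gourieroux:1995}. Conditions A1--A3 write out the
  regularity conditions that their argument uses. A2 and A3 are the conditions
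  given in their Section~2 and in \citet{Garate:2026}, with almost sure
  convergence relaxed to convergence in probability. The conclusions of the two
  Properties are not invoked here.
\end{rmk}

\begin{rmk}
  Consistency is also an input of the original proof. For completeness we derive
  it from the usual primitive condition: $Q_n$ converges uniformly on
  $\mathcal{B}$, in probability, to a continuous function $Q$ whose only
  maximizer is $\be_0$. Under $H_0$ the point $\be_0$ is feasible in both
  problems, so either estimator $\bm{b}$ satisfies $Q_n(\bm{b})\ge Q_n(\be_0)$.
  Hence
  \[
    0\le Q(\be_0)-Q(\bm{b})\le 2\sup_{\mathcal{B}}|Q_n-Q|\toP 0 .
  \]
  By compactness, $Q(\be_0)-Q$ is bounded away from zero outside any
  neighborhood of $\be_0$, and so $\bm{b}\toP\be_0$.
\end{rmk}

We can now state the main result.

\begin{proposition}[\citealp{Crudu:2020}]\label{result:main}
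  Suppose that A1--A3 and $H_0$ hold. Then $BF_k\toD\chi^2_q$ for $k=1,2,3$.
  When $\bm{B}=-\bm{A}$, the same is true for $k=4,5,6,7$.
\end{proposition}
\begin{pf}
  Given in \ref{app:main}.
\end{pf}

The same argument relates these tests to the Wald and Lagrange multiplier
statistics
\[
  W=n\,\gh^\top\Om^{-1}\gh,\qquad LM=n\,\lt^\top\bm{S}\Om^{-1}\bm{S}\lt ,
\]
and so recovers the second proposition of \citet{Crudu:2020} as well.

\begin{proposition}\label{result:equiv}
  Suppose that A1--A3 and $H_0$ hold. Then the difference between any two of
  $W$, $LM$, $BF_1$, $BF_2$, $BF_3$ tends to zero in probability. When
  $\bm{B}=-\bm{A}$, the statistics $BF_4,\dots,BF_7$ can be added to the list.
\end{proposition}
\begin{pf}
  Given in \ref{app:equiv}.
\end{pf}

\section{Comparison with the earlier proof}\label{sec:comparison}

Appendix~A of \citet{Crudu:2020} is deliberately concise and leaves several steps
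to citations or to the reader. Three parts of that argument are not needed here.

First, it quotes the limit distribution of $\bh$ and applies the delta method.
Here the limit of $\sqrt{n}\,\gh$ is read off from the identity
(\ref{eq:identity}), which is needed for the constrained estimator in any case.

Second, it links $\gh$ to $\Ut$ by Taylor expansions around $\be_0$. After
scaling, the errors of these expansions are of order
\[
  o_{\mathsf{P}}(1)\,\sqrt{n}\,\big(\|\bh-\be_0\|+\|\bt-\be_0\|\big).
\]
To discard them one must also establish that $\bt$ is $\sqrt{n}$-consistent. This
belongs to the asymptotic theory of the constrained estimator, usually developed
by inverting a partitioned matrix of order $p+q$
\citep[Section~9]{Newey:1994}. The segment from $\bt$ to $\bh$ does not involve
$\be_0$ and leaves no error to discard, so consistency is enough.

Third, it treats $BF_1$ first, passes to the other statistics by further
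equivalences, and reaches $BF_7$ through a projection identity.\footnote{The
identity is printed as $\bm{P}_G\Om\bm{P}_G=\Om$ with $\bm{P}_G=\bm{G}^+\bm{G}$.
These matrices are conformable only when $p=q$, so that step would need to be
amended when $q<p$.} Here the single limit (\ref{eq:joint}) is substituted into
all seven definitions.

\section{Concluding remarks}\label{sec:conclusion}

The proof also explains why a bilinear form behaves like a quadratic one. Both of
its factors are matrix multiples of $\gh$. With probability tending to one, each
$BF$ statistic is therefore exactly a Wald-type form in $\gh$ with its own random
weight matrix. The weights tend to $\Om^{-1}$ for the first three statistics and
to $\bm{S}^{-1}$ for the last four, so the condition $\bm{B}=-\bm{A}$ matters only
through its consequence $\bm{S}=\Om$. Since only the limits of the weights enter,
the results are unchanged when $\bm{G}$, $\bm{S}$ and $\Om$ are replaced by
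consistent estimators.

\appendix

\section{Proof of Proposition \ref{result:main}}\label{app:main}

Finite-sample statements are understood to hold with probability tending to one.
In this sense, a matrix with a nonsingular probability limit is invertible.

By A1 both estimators lie in $\mathcal{N}$, so the first order conditions
\begin{equation}\label{eq:foc}
  \bm{U}_n(\bh)=\bm{0},\qquad \Ut=\bm{G}^\top(\bt)\,\lt
\end{equation}
hold and $\bm{A}_n(\bh)$ is negative semidefinite. Its nonsingular limit $\bm{A}$
is then negative definite, so $\bm{S}$ is symmetric and positive definite.

\medskip\noindent\emph{The identity.}
Let $\bm{b}$ be either $\be_0$ or $\bt$. In both cases $\bm{g}(\bm{b})=\bm{0}$.
With $\bm{b}_t=\bm{b}+t(\bh-\bm{b})$, define
\[
  \Ab=\int_0^1\bm{A}_n(\bm{b}_t)\,dt,\qquad
  \Gb=\int_0^1\bm{G}(\bm{b}_t)\,dt .
\]
By A1, $\sup_{t\in[0,1]}\|\bm{b}_t-\be_0\|\toP0$. Thus $\Ab\toP\bm{A}$ by A2, and
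$\Gb\toP\bm{G}$ by continuity. Because $\bm{U}_n(\bh)=\bm{0}$ and
$\bm{g}(\bm{b})=\bm{0}$, the fundamental theorem of calculus gives
$-\bm{U}_n(\bm{b})=\Ab(\bh-\bm{b})$ and $\gh=\Gb(\bh-\bm{b})$. Therefore
\begin{align}
  \bh-\bm{b}&=\{-\Ab\}^{-1}\bm{U}_n(\bm{b}),\label{eq:step}\\
  \gh&=\Gb\{-\Ab\}^{-1}\bm{U}_n(\bm{b}).\label{eq:identity}
\end{align}

\noindent\emph{Its two uses.}
For $\bm{b}=\be_0$, Equation (\ref{eq:identity}), A3 and Slutsky's theorem give
\[
  \sqrt{n}\,\gh\toD\bm{Z}\sim\mathsf{N}_q(\bm{0},\Om).
\]
For $\bm{b}=\bt$, Equations (\ref{eq:identity}) and (\ref{eq:foc}) give
\[
  \gh=\bm{S}_n\lt,\qquad
  \bm{S}_n=\Gb\{-\Ab\}^{-1}\bm{G}^\top(\bt)\toP\bm{S}.
\]
So $\lt=\bm{S}_n^{-1}\gh$, and by (\ref{eq:foc}) and (\ref{eq:step}) the vectors
$\Ut$ and $\dn$ are also convergent matrices times $\gh$. Writing
$\bm{L}=\bm{S}^{-1}\bm{Z}$, we obtain from Slutsky's theorem the joint limit
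\begin{multline}\label{eq:joint}
  \sqrt{n}\,\big(\gh,\ \lt,\ \Ut,\ \dn\big)\\
  \toD\big(\bm{Z},\ \bm{L},\ \bm{G}^\top\bm{L},\
  \{-\bm{A}\}^{-1}\bm{G}^\top\bm{L}\big).
\end{multline}

\noindent\emph{Substitution.}
Each $BF_k$ is a fixed continuous function of the left side of (\ref{eq:joint}),
so it converges in distribution to the same function of the right side. Since
$\bm{G}\bm{G}^+=\bm{I}_q$ and
$\bm{G}\{-\bm{A}\}^{-1}\bm{G}^\top\bm{L}=\bm{S}\bm{L}=\bm{Z}$, we find
\begin{align*}
  BF_k&\toD\bm{L}^\top\bm{S}\Om^{-1}\bm{Z}=\bm{Z}^\top\Om^{-1}\bm{Z},
    && k=1,2,3,\\
  BF_k&\toD\bm{L}^\top\bm{Z}=\bm{Z}^\top\bm{S}^{-1}\bm{Z},
    && k=4,5,6,7.
\end{align*}
The first limit is $\chi^2_q$ because $\bm{Z}\sim\mathsf{N}_q(\bm{0},\Om)$. If
$\bm{B}=-\bm{A}$, then $\bm{S}=\Om$ and the two limits coincide. \qed

\section{Proof of Proposition \ref{result:equiv}}\label{app:equiv}

The statistics $W$ and $LM$ are also fixed continuous functions of the left side
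of (\ref{eq:joint}). At the right side they take the value
$\bm{Z}^\top\Om^{-1}\bm{Z}$, as does every $BF_k$ in the list. By the continuous
mapping theorem, the difference between any two of these statistics converges to
zero in distribution, and hence in probability. \qed

\end{document}
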